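\documentclass[journal]{IEEEtran}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{cite}

\newtheorem{defn}{Definition}
\newtheorem{thm}{Theorem}
\newtheorem{assum}{Assumption}

\newcommand{\SO}{\mathbb{SO}\left(3\right)}
\newcommand{\E}{\mathbb{E}}
\newcommand{\I}{\mathbf{I}_{3}}
\newcommand{\rt}{\tilde{\rho}}
\newcommand{\Ups}{\boldsymbol{\Upsilon}}
\newcommand{\Q}{\mathcal{Q}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\title{A Short Stability Proof for Two Stochastic Attitude Filters on $\SO$: Ito and Stratonovich Together}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper gives one short proof of the two stability theorems of Hashim, Brown and McIsaac for their Ito and Stratonovich attitude filters. As in the original analysis, the gyroscope is biased and noisy, the attitude reconstruction is exact, the initial error is less than $180^{\circ}$, and the design constant $\varepsilon$ is sufficiently small. The adaptive estimates are outputs of stable linear systems with bounded inputs, so they can be bounded first. Ito's formula for the squared length of the Rodrigues error vector then shows that all closed-loop signals are semi-globally uniformly ultimately bounded in mean square. The threshold for $\varepsilon$ is explicit, and the ultimate mean-square attitude error is $O(\varepsilon)$. The gain-weighted total error used in the original work can also be made arbitrarily small. An example shows that the unweighted error in the covariance bound cannot.
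\end{abstract}

\section{Introduction}

\IEEEPARstart{T}{he} orientation of a rigid body is usually estimated from a gyroscope and from body-frame observations of known directions. Two non-collinear directions determine the attitude algebraically \cite{wahba,markley}, and Kalman-type filters combine this information with the angular velocity \cite{survey}. Nonlinear complementary filters do so directly on the rotation group $\SO$, and converge from almost every initial attitude in the absence of noise \cite{mahony}. Their behavior at large errors improves when the gain grows as the error approaches a half-turn \cite{zlotnik}. Berkane and Tayebi \cite{bt1,bt2} showed that such gains give robustness to bounded deterministic disturbances. In \cite{bt2} they carried out the analysis in terms of the Rodrigues vector.

Hashim, Brown and McIsaac \cite{hbm} modeled the gyroscope noise by Brownian motion and proposed two adaptive filters, one for the Ito and one for the Stratonovich interpretation. Their Theorems 1 and 2 state that the errors are semi-globally uniformly ultimately bounded (SGUUB) in mean square, and can be reduced by tuning. The proofs follow the quartic Lyapunov method of \cite{deng}. A single potential contains the attitude error and both parameter errors, and the adaptation laws are used to cancel cross terms. The result is reviewed in \cite{review}, and the method is applied to a filter driven by vector measurements in \cite{explicit}. A shorter argument of the same type appears in \cite{neural}, but it concerns a different filter and controls only a bounded distance on $\SO$.

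The point of this paper is that no cancellation is needed. Both adaptation laws contain a leakage term, the $\sigma$-modification of \cite{ioannou}, and both have bounded inputs. The estimates are therefore bounded whatever the attitude does. What remains is a disturbance rejection problem, for which the squared length of the Rodrigues vector serves as a potential. For exact attitude reconstruction and sufficiently small $\varepsilon$, this argument 1) treats both filters in one calculation; 2) shows that an error starting below $180^{\circ}$ never reaches that angle, where the filters are undefined; and 3) bounds the second moment of the Rodrigues vector itself. The last two facts do not follow from a bound on the potential of \cite{hbm}, which stays finite at a half-turn.

The tools are known. The treatment of the attitude loop is a stochastic counterpart of \cite{bt1,bt2}, and the stopping argument is Khasminskii's \cite{khas}. The contribution is to separate the attitude loop from the adaptation.

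Section \ref{sec:not} fixes notation and Section \ref{sec:prob} describes the stochastic model. Section \ref{sec:fil} contains the filters, the theorem and its proof. Section \ref{sec:ex} gives two examples that mark the limits of the theorem, and Section \ref{sec:con} concludes.

\section{Mathematical Notation}\label{sec:not}

We write $\|\cdot\|$ for the Euclidean norm and the induced matrix norm, $\I$ for the identity, and $\mathbb{P}$ and $\E$ for probability and expectation. For $v\in\mathbb{R}^{3}$, the matrix $[v]_{\times}$ is defined by $[v]_{\times}w=v\times w$, and $\mathbf{vex}$ is the inverse of $[\cdot]_{\times}$.

A rotation $R\in\SO$ with $\Tr R\neq-1$, that is, any rotation other than a half-turn, has a unique Rodrigues vector $\rho\in\mathbb{R}^{3}$ with
\begin{equation}
R=\frac{(1-\|\rho\|^{2})\I+2\rho\rho^{\top}+2[\rho]_{\times}}{1+\|\rho\|^{2}}.\label{eq:rod}
\end{equation}
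In particular $R\rho=\rho$. In these coordinates $\dot{R}=R[v]_{\times}$ reads $\dot{\rho}=g(\rho)v$, where \cite{shuster}
\[
g(\rho)=\tfrac{1}{2}\left(\I+[\rho]_{\times}+\rho\rho^{\top}\right).
\]
With $r=\|\rho\|^{2}$, this matrix satisfies
\begin{equation}
2\rho^{\top}g=(1+r)\rho^{\top},\qquad4\Tr(gg^{\top})=(1+r)(3+r).\label{eq:g}
\end{equation}
The first identity holds because $\rho^{\top}[\rho]_{\times}=0$. For the second, the symmetric and skew parts of $2g$ have squared Frobenius norms $3+2r+r^{2}$ and $2r$.

\section{Problem Formulation in the Stochastic Setting}\label{sec:prob}

The attitude $R$ and the gyroscope output $\Omega_{m}$ obey
\[
\dot{R}=R[\Omega]_{\times},\qquad\Omega_{m}=\Omega+b+\omega,\qquad\omega\,dt=\Q\,d\beta.
\]
Here $\Omega$ is the angular velocity, $b$ is an unknown bias, $\Q$ is an unknown diagonal matrix, and $\beta$ is a standard Brownian motion in $\mathbb{R}^{3}$.

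\begin{assum}\label{as:1}
The signals $\Omega$, $b$ and $\Q$ are measurable functions of time. The first is locally bounded and the other two are bounded.
\end{assum}

Define $\sigma\in\mathbb{R}^{3}$ by $\sigma_{i}=\sup_{t}\Q_{i,i}^{2}(t)$, and let $\sigma_{*}=\max_{i}\sigma_{i}$. The filters produce estimates $\hat{R}$, $\hat{b}$ and $\hat{\sigma}$, with errors
\[
\tilde{R}=R^{\top}\hat{R},\qquad\tilde{b}=b-\hat{b},\qquad\tilde{\sigma}=\sigma-\hat{\sigma}.
\]
The Rodrigues vector of $\tilde{R}$ is denoted by $\rt$.

\begin{assum}\label{as:2}
The attitude $R_{y}$ reconstructed from two or more non-collinear vector measurements equals $R$. The initial state is deterministic and $\Tr\tilde{R}(0)\neq-1$.
\end{assum}

Both proofs in \cite{hbm} work in this setting: they identify $R_{y}^{\top}\hat{R}$ with $R^{\top}\hat{R}$, and errors in the vector measurements are tested only by simulation. The companion paper \cite{explicit} states this convention explicitly.

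\begin{defn}
A closed-loop signal $Y$ is SGUUB in mean square if, for every compact set of initial states and every sufficiently small value of the design constant $\varepsilon$, there are $\kappa,T<\infty$ such that each solution starting in that set exists for all time and satisfies $\E\|Y(t)\|^{2}\leq\kappa$ for $t\geq T$.
\end{defn}

This implies the first-moment bound in \cite[Definition 2]{hbm}.

We use two standard facts about an Ito equation $dz=f(t,z)dt+G(t,z)d\beta$ whose coefficients are measurable, locally bounded, and locally Lipschitz in $z$ uniformly on bounded time intervals \cite{mao}. First, it has a unique maximal strong solution on an interval $[0,\tau)$, and this solution is unbounded if $\tau<\infty$. Second, for $U\in\mathcal{C}^{2}$, Ito's formula gives $dU=\mathcal{L}U\,dt+U_{z}^{\top}G\,d\beta$ with
\[
\mathcal{L}U=U_{z}^{\top}f+\tfrac{1}{2}\Tr\left(GG^{\top}U_{zz}\right).
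\]

\section{Stochastic Complementary Filters on $\SO$}\label{sec:fil}

\subsection{The Filters in Ito and Stratonovich Sense}

Put $r=\|\rt\|^{2}$ and $k=k_{1}/\varepsilon$. The filters are driven by the two signals
\begin{align*}
x&=\tfrac{1}{4}\Tr(\I-\tilde{R})=\frac{r}{1+r},\\
\Ups&=\tfrac{1}{2}\mathbf{vex}(\tilde{R}-\tilde{R}^{\top})=\frac{2\rt}{1+r}=2(1-x)\rt,
\end{align*}
where we used \eqref{eq:rod}. Thus $0\leq x<1$ and $\|\Ups\|\leq1$. Let $\mathcal{D}=[\Ups,\Ups,\Ups]$. The Ito filter ($\nu=0$) and the Stratonovich filter ($\nu=1$) of \cite{hbm} are
\begin{align}
\dot{\hat{R}}&=\hat{R}\Big[\Omega_{m}-\hat{b}-\frac{\nu}{2}\frac{\diag(\Ups)}{1-x}\hat{\sigma}-W\Big]_{\times},\label{eq:R}\\
\dot{\hat{b}}&=\gamma_{1}(x\Ups-k_{b}\hat{b}),\qquad\dot{\hat{\sigma}}=\gamma_{2}(h-k_{\sigma}\hat{\sigma}),\label{eq:adapt}
\end{align}
with
\begin{align*}
W&=k\,\frac{2-x}{1-x}\Ups+k_{2}\mathcal{D}\hat{\sigma},\\
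h&=x\Big(k_{1}\mathcal{D}^{\top}+\frac{\nu}{2}\frac{\diag(\Ups)}{1-x}\Big)\Ups.
\end{align*}
The design parameters $\varepsilon,k_{1},k_{2},k_{b},k_{\sigma},\gamma_{1},\gamma_{2}$ are positive. Substituting for $\Ups$ gives
\begin{equation}
h_{i}=x\Big(k_{1}\|\Ups\|^{2}+\frac{2\nu\rt_{i}^{2}}{1+r}\Big)\in\left[0,(k_{1}+2)x\right].\label{eq:h}
\end{equation}
It also shows that \eqref{eq:R} is $\dot{\hat{R}}=\hat{R}[\Omega_{m}-\hat{b}-K\rt]_{\times}$, where
\begin{equation}
K=\Big(2k(2-x)+2k_{2}(1-x)\sum_{i=1}^{3}\hat{\sigma}_{i}\Big)\I+\nu\diag(\hat{\sigma}).\label{eq:K}
\end{equation}
Hence $\dot{\tilde{R}}=\tilde{R}[\Omega-\tilde{R}^{\top}\Omega+\tilde{b}-K\rt+\omega]_{\times}$. Following \cite{hbm}, this equation is written in Rodrigues coordinates and read in the sense of Ito for $\nu=0$ and of Stratonovich for $\nu=1$. With $g=g(\rt)$, its Ito form is
\begin{equation}
d\rt=g\Big(\Omega-\tilde{R}^{\top}\Omega+\tilde{b}-K\rt+\frac{\nu}{2}\Q^{2}\rt\Big)dt+g\Q\,d\beta.\label{eq:err}
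\end{equation}
The term containing $\Q^{2}$ is the Wong--Zakai correction.\footnote{The $j$th column of $g$ is $g_{j}=\frac{1}{2}(e_{j}+\rt\times e_{j}+\rt_{j}\rt)$. Its derivative in a direction $v$ is $\frac{1}{2}(v\times e_{j}+v_{j}\rt+\rt_{j}v)$, which equals $\rt_{j}g_{j}$ at $v=g_{j}$. The correction is therefore $\frac{1}{2}\sum_{j}\Q_{j,j}^{2}\rt_{j}g_{j}=\frac{1}{2}g\Q^{2}\rt$, as in \cite{hbm}.} The closed loop consists of \eqref{eq:adapt} and \eqref{eq:err}.

\subsection{Stability of Both Filters}

For an initial state $(\rt_{0},\hat{b}_{0},\hat{\sigma}_{0})\in\mathbb{R}^{9}$, set
\begin{align*}
B&=\sup_{t}\|b(t)\|+\|\hat{b}_{0}\|+1/k_{b},\\
S&=\|\sigma\|+\|\hat{\sigma}_{0}\|+\sqrt{3}\,(k_{1}+2)/k_{\sigma},\\
m&=\max\{0,-\hat{\sigma}_{0,1},-\hat{\sigma}_{0,2},-\hat{\sigma}_{0,3}\}.
\end{align*}
These constants do not depend on $\varepsilon$, $\gamma_{1}$ or $\gamma_{2}$. For the natural choice $\hat{\sigma}_{0}\geq0$ we have $m=0$. The measure of total error whose ultimate bound is reduced by tuning in \cite{hbm} is
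\begin{equation}
V=x^{2}+\frac{\|\tilde{b}\|^{2}}{2\gamma_{1}}+\frac{\|\tilde{\sigma}\|^{2}}{2\gamma_{2}}.\label{eq:V}
\end{equation}

\begin{thm}\label{thm:main}
Let Assumptions \ref{as:1} and \ref{as:2} hold and let $\nu\in\{0,1\}$. Take any positive design parameters with $\varepsilon$ so small that
\begin{equation}
k=\frac{k_{1}}{\varepsilon}\geq\frac{3}{2}\sigma_{*}+2(6k_{2}+1)m.\label{eq:gain}
\end{equation}
Then the closed loop has a unique strong solution on $[0,\infty)$. Almost surely $\|\tilde{b}\|\leq B$ and $\|\tilde{\sigma}\|\leq S$ at all times, and
\begin{equation}
\E\|\rt(t)\|^{2}\leq\|\rt_{0}\|^{2}e^{-kt}+a,\qquad a=\frac{3\sigma_{*}}{4k}+\frac{B^{2}}{2k^{2}}.\label{eq:main}
\end{equation}
Consequently:
\begin{enumerate}
\item[1)] The error $[\rt^{\top},\tilde{b}^{\top},\tilde{\sigma}^{\top}]^{\top}$, the estimates $\hat{R}$, $\hat{b}$, $\hat{\sigma}$ and the corrections $W$, $K\rt$ are SGUUB in mean square.
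\item[2)] With the other parameters fixed, the ultimate bound on $\E\|\rt\|^{2}$ is $O(\varepsilon)$ as $\varepsilon\to0$, and the ultimate bound on $\E V$ tends to zero as $\varepsilon\to0$ and $\gamma_{1},\gamma_{2}\to\infty$. Both statements are uniform on compact sets of initial states.
\end{enumerate}
\end{thm}

\textbf{Proof:} The coefficients of the closed loop are smooth in the state, so by Assumption \ref{as:1} there is a unique maximal solution on some interval $[0,\tau)$.

\emph{Step 1: the estimates.} By \eqref{eq:adapt}, with $c=\gamma_{1}k_{b}$,
\[
\hat{b}(t)=e^{-ct}\hat{b}_{0}+\int_{0}^{t}ce^{-c(t-s)}\,\frac{x(s)\Ups(s)}{k_{b}}\,ds.
\]
So $\hat{b}(t)$ is a weighted average of $\hat{b}_{0}$ and vectors of length at most $1/k_{b}$. Likewise, by \eqref{eq:h}, $\hat{\sigma}(t)$ is a weighted average of $\hat{\sigma}_{0}$ and vectors with entries in $[0,(k_{1}+2)/k_{\sigma}]$. On $[0,\tau)$ we therefore have
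\[
\|\hat{b}\|,\|\tilde{b}\|\leq B,\qquad\|\hat{\sigma}\|,\|\tilde{\sigma}\|\leq S,\qquad\hat{\sigma}_{i}\geq-m.
\]
By \eqref{eq:K} and \eqref{eq:gain}, it follows that
\begin{equation}
\rt^{\top}K\rt\geq\big(2k-(6k_{2}+1)m\big)r\geq\big(\tfrac{3}{2}k+\tfrac{3}{4}\sigma_{*}\big)r.\label{eq:Klow}
\end{equation}

\emph{Step 2: the drift of $r$.} Since $\tilde{R}\rt=\rt$, we have $\rt^{\top}(\Omega-\tilde{R}^{\top}\Omega)=0$. Ito's formula, \eqref{eq:g} and $\Q^{2}\leq\sigma_{*}\I$ then give
\begin{equation}
\mathcal{L}r\leq(1+r)\Big(\rt^{\top}\tilde{b}-\rt^{\top}K\rt+\frac{\sigma_{*}}{2}r+\frac{\sigma_{*}}{4}(3+r)\Big).\label{eq:Lr}
\end{equation}
Insert \eqref{eq:Klow} and $\rt^{\top}\tilde{b}\leq kr/2+B^{2}/(2k)$ to obtain
\begin{equation}
\mathcal{L}r\leq k(1+r)(a-r)\leq\lambda(a-r),\qquad\lambda=k(1+a).\label{eq:drift}
\end{equation}
The two sides of the last inequality differ by $k(a-r)^{2}$.

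\emph{Step 3: integration.} For $n>r(0)$, let $\tau_{n}\in(0,\infty]$ be the first time at which $r=n$. By Step 1 only $\rt$ can become unbounded, so $\tau_{n}<\tau$ whenever $\tau<\infty$. Apply Ito's formula to $e^{\lambda t}r$ up to $t_{n}=\min\{t,\tau_{n}\}$. The stochastic integral has a bounded integrand and hence mean zero, so \eqref{eq:drift} yields
\begin{equation}
\E\left[e^{\lambda t_{n}}r(t_{n})\right]\leq r(0)+ae^{\lambda t}.\label{eq:stop}
\end{equation}
The left side is at least $n\,\mathbb{P}\{\tau\leq t\}$. Since $n$ and $t$ are arbitrary, $\tau=\infty$ almost surely. Then $t_{n}\to t$, and Fatou's lemma in \eqref{eq:stop} gives $\E\,r(t)\leq r(0)e^{-\lambda t}+a$. As $\lambda\geq k$, this proves \eqref{eq:main}.

Finally, $\|\rt_{0}\|$, $B$, $S$ and $m$ are bounded on a compact set of initial states, so \eqref{eq:gain} holds on the whole set for all small $\varepsilon$. Statement 1) follows because $\hat{R}\in\SO$ and both $\|W\|$ and $\|K\rt\|$ are at most $(4k+(6k_{2}+1)S)\|\rt\|$. Since $x^{2}\leq r$, we also have
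\begin{equation}
\E V(t)\leq\|\rt_{0}\|^{2}e^{-kt}+a+\frac{B^{2}}{2\gamma_{1}}+\frac{S^{2}}{2\gamma_{2}}.\label{eq:EV}
\end{equation}
Together with \eqref{eq:main} and $a=O(\varepsilon)$, this proves 2). \hfill$\blacksquare$

By Markov's inequality, $\limsup_{t\to\infty}\mathbb{P}\{\|\rt(t)\|\geq\delta\}\leq a/\delta^{2}$ for every $\delta>0$. Thus the attitude error can also be confined, in probability, to any neighborhood of the identity.

\subsection{Potential Functions: Quadratic vs Quartic}

The cases $\nu=0$ and $\nu=1$ of Theorem \ref{thm:main} give Theorems 1 and 2 of \cite{hbm}. The two approaches differ as follows.
\begin{enumerate}
\item[1)] The original proofs compute the Hessian of the rational quartic $x^{2}$ in $\rt$, split the resulting noise terms, cancel cross terms against \eqref{eq:adapt}, and estimate the leakage terms. The argument is run once for each filter. Here the Hessian is $2\I$, and these steps are replaced by \eqref{eq:Klow}--\eqref{eq:drift}.
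\item[2)] The quartic is chosen in \cite{hbm} because the noise term of a quadratic potential does not vanish at the origin. That term is harmless: in \eqref{eq:main} it is divided by the gain.
\item[3)] The potential \eqref{eq:V} is bounded in $\rt$. A bound on $\E V$ therefore neither excludes a half-turn nor controls $\E\|\rt\|^{2}$, and \cite{hbm} passes from $x$ to $\rt$ without a further estimate. Step 3 supplies both facts.
\item[4)] The restrictions $k_{1}\geq9/32$, $k_{2}\geq1/8$ and $\gamma_{1},\gamma_{2}\geq1$ of \cite{hbm} are not needed. The bias is never differentiated, so it may vary with time.
\end{enumerate}
The estimate \eqref{eq:EV} has the same form as the one in \cite{hbm}, with different constants. The ultimate bound given there is at least $\|b\|^{2}/(2\gamma_{1})+\|\sigma\|^{2}/(2\gamma_{2})$, so it too requires large adaptation gains in order to be small.

The Stratonovich error equation printed in \cite{hbm} corresponds to $\frac{1}{2}\diag(\hat{\sigma})$ in \eqref{eq:K}, whereas the filter itself gives $\diag(\hat{\sigma})$. The proof above applies unchanged to either version.

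\section{Examples}\label{sec:ex}

The following examples are not used in the proof. They show why Theorem \ref{thm:main} has a gain condition, and why its last statement uses the weighted error $V$.

\subsection{A Gain Condition Is Necessary}

For the Stratonovich filter, \cite{hbm} asks for small $\varepsilon$ in the filter definition and in the proof, but does not repeat this in the statement of Theorem 2. Some condition relating the gains to the noise is unavoidable.

Let $\nu=1$, fix the design parameters, the bias and the initial state, and take $\Q=\sqrt{s}\,\I$. The averaging argument of Step 1 does not use \eqref{eq:gain}. It bounds $\|\tilde{b}\|$ and $\|K\|$ by a constant $C$ independent of $s$. Moreover, \eqref{eq:Lr} is now an equality with $\sigma_{*}=s$. Ito's formula gives
\[
d\log(1+r)=\Big(\rt^{\top}(\tilde{b}-K\rt)+\frac{s}{4}(3+r)\Big)dt+\sqrt{s}\,\rt^{\top}d\beta.
\]
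The drift is at least $(s/4-2C)(1+r)$, and hence at least $1$ when $s\geq8C+4$. Suppose that, for such an $s$, the solution were global with $\E\,r(t)\leq\kappa$ for all $t\geq T$. The stochastic integral from $T$ to $t$ would then have mean zero, so
\[
t-T\leq\E\log(1+r(t))\leq\kappa\qquad\text{for all }t\geq T.
\]
This is impossible.

\subsection{The Covariance Bound Is Not Identified}

The claim in \cite{hbm} that the errors can be made small is argued there through $V$. It would be false for the unweighted vector $[\rt^{\top},\tilde{b}^{\top},\tilde{\sigma}^{\top}]^{\top}$.

Take $b=0$ and $\hat{\sigma}_{0}=0$. Let $\Q=\I$ for $t\leq1$ and $\Q=0$ afterwards, so that $\sigma=[1,1,1]^{\top}$. Consider either filter, with any parameters for which the solution is global. Step 1 gives $\hat{\sigma}\geq0$, so $K\geq2k\I$. For $t>1$ we have $\dot{x}=-\rt^{\top}(\hat{b}+K\rt)/(1+r)$, and therefore
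\[
\frac{d}{dt}\Big(x^{2}+\frac{\|\hat{b}\|^{2}}{2\gamma_{1}}\Big)\leq-4kx^{2}-k_{b}\|\hat{b}\|^{2}.
\]
Thus $x\to0$. By \eqref{eq:h} and \eqref{eq:adapt}, $\hat{\sigma}\to0$. Bounded convergence gives $\E\|\tilde{\sigma}\|^{2}\to3$, whatever the parameters.

For the Ito filter the obstruction occurs even with constant $\Q$. In that case $h_{1}=h_{2}$, so $\hat{\sigma}_{1}-\hat{\sigma}_{2}\to0$ and $\liminf_{t\to\infty}\|\tilde{\sigma}\|^{2}\geq(\sigma_{1}-\sigma_{2})^{2}/2$.

\section{Conclusion}\label{sec:con}

In the filters of \cite{hbm}, leakage alone bounds the adaptive estimates. With exact attitude reconstruction, an initial error below $180^{\circ}$ and the gain condition \eqref{eq:gain}, one inequality for $\|\rt\|^{2}$ then gives global existence and mean-square ultimate boundedness for both filters. The same inequality shows that tuning makes the attitude error and the gain-weighted total error arbitrarily small.

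\end{document}
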